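# Optimal Set-Membership Filtering for Nonlinear Dynamic Systems by Boundary Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive set-membership filter replaces the set of feasible states by a simpler set at every step, and the losses can accumulate. This paper determines the cost of preventing this for systems of fixed dimension $n\ge2$ with Lipschitz Jacobians and additive noises in nondegenerate ellipsoids. We construct a filter whose output, at every time, contains the exact feasible set and lies inside the exact feasible set for bounds enlarged by the factor $1+\epsilon$. These inclusions need no convexity, stability or observability. As long as the exact sets stay bounded, the filter stores $O(\epsilon^{-(n-1)/2})$ particles, selected by boundary sampling. Under a regularity condition, one step takes $O(\epsilon^{-(n-1)/2})$ evaluations of the model, and the same expected time up to logarithmic factors. Without that condition the exponent is $n/2$. All these exponents are optimal in the worst case, even for randomized filters that only report an enclosing ellipsoid whose diameter is within a constant factor of that of the enlarged set. For $n\ge3$, one fixed analytic system already requires $\epsilon^{-(n-2)/2}$ bits of memory, up to logarithmic factors.

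**Keywords:** Nonlinear dynamic systems; set-membership filter; boundary sampling; particle filter; lower bounds; target tracking.

## 1 Introduction

When the noise densities of a dynamic system are known, the particle filter [1] can approximate the optimal nonlinear filter to any accuracy. When only bounds on the noises are known, the optimal filter is the set of all states consistent with the measurements [2, 3]. For a nonlinear system this set may be nonconvex or disconnected, and its description grows with time.

Most set-membership filters therefore propagate an ellipsoid or another simple set [4, 5]. Wang, Shen, Zhu and Pan [6] observed that the conservatism of successive enclosures can build up until the filter diverges. To reduce it, they fitted an ellipsoid to Monte Carlo samples of the linearization remainder. They also proved that, for the range and bearing measurement, samples are needed only on the boundary. Their paper does not prove containment for a finite sample, and it does not compare the output with the exact set. Accumulated conservatism is still a central difficulty for nonlinear observers [7, 8].

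Methods with adjustable resolution offer another route. These include subpavings and contractors [9, 8], the recent observer of Holzinger and Althoff [7], randomized image approximation [10], and Rieger's boundary tracking for reachable sets [11]. Grid methods are of first order. Accuracy $\epsilon$ calls for about $\epsilon^{-n}$ boxes, or $\epsilon^{-(n-1)}$ if only the boundary is kept. Order $\epsilon^{-n}$ is also necessary for recovering a reachable set from independent trajectory endpoints [12]. Lew, Bonalli, Janson and Pavone [13] obtained second-order accuracy from boundary samples, but for the convex hull of one smooth image. A filter must keep nonconvex sets and intersect them with measurement sets indefinitely.

In this paper we show that boundary sampling gives second-order accuracy for the whole nonconvex filtering problem, uniformly in time. Let $X_k(\rho)$ be the exact set when the initial and noise ellipsoids are scaled by $\rho$. For systems with Lipschitz Jacobians and nondegenerate ellipsoidal bounds, our filter satisfies
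$$X_k(1)\subseteq \hat X_k\subseteq X_k(1+\epsilon)\qquad\text{for all }k.$$
For fixed $n\ge2$ and bounded exact sets, Theorems 4.3 and 5.1 give the following worst-case costs, up to logarithmic factors. Regularity is defined in Assumption 2 below.

| | Memory between steps | Evaluations and expected time per step |
|---|---|---|
| Regular systems | $\epsilon^{-(n-1)/2}$ | $\epsilon^{-(n-1)/2}$ |
| Lipschitz Jacobians only | $\epsilon^{-(n-1)/2}$ | $\epsilon^{-n/2}$ |

Each entry is both an upper and a lower bound. The cost for regular systems is the square root of the size of a boundary grid. To our knowledge, neither these rates nor matching lower bounds were known for nonlinear set-membership filtering.

Several ideas come from earlier work. Absorbing discretization errors in an enlarged disturbance is familiar in reachability and verification [14, 15]. The exponent $(n-1)/2$ goes back to the approximation of convex bodies [16, 17]. Choosing representatives from an enclosing surface is a technique of approximate nearest neighbor search [18]. The reduction to boundary and singular points follows [6]. The contributions here are a recursion that retains this exponent through nonlinear prediction and measurement update, its near-linear implementation, and the lower bounds.

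Section 2 formulates the problem. Section 3 derives the measurement update and the prediction. Section 4 presents the filter and its guarantees, and Section 5 proves the lower bounds. Section 6 treats target tracking, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Problem formulation

Consider
$$x_{k+1}=f_k(x_k)+w_k,\qquad y_k=h_k(x_k)+v_k,\qquad x_k\in\mathbb R^n,\quad n\ge2. \tag{1}$$
The vectors $x_0,w_k,v_k$ lie in known ellipsoids with positive-definite shape matrices. After an affine change of coordinates at each time, all these ellipsoids are unit balls centered at the origin. We use these coordinates and write $B$ for the closed unit ball of $\mathbb R^n$.

A trajectory has *level* $\rho$ if its initial state and all its noises have norm at most $\rho$. The exact sets are given by $X_{0|-1}(\rho)=\rho B$ and
$$X_k(\rho)=\{x\in X_{k|k-1}(\rho):\|y_k-h_k(x)\|\le\rho\},\qquad X_{k+1|k}(\rho)=f_k(X_k(\rho))+\rho B. \tag{2}$$
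We consider measurement records generated by (1), so $X_k(1)\neq\emptyset$.

Fix $0<\epsilon\le1$. Let $\kappa_k$ be the number of unit lattice cubes that meet $X_{k|k-1}(1+\epsilon)$. It measures the size of the exact set in units of the noise.

### 2.2 Assumptions

Fix a smooth nondecreasing function $\chi$ that is the identity on $[0,5]$ and constant on $[9,\infty)$. Put
$$G_k(x)=\chi\big(\|y_k-h_k(x)\|^2\big).$$
For $\rho\le2$, the measurement constraint in (2) reads $G_k\le\rho^2$.

**Assumption 1 (Smoothness).** There is a known $L\ge1$ such that, for every $k$, the maps $f_k,G_k,Df_k,\nabla G_k$ are $L$-Lipschitz on an open convex set $\Omega_k\supseteq X_{k|k-1}(1+\epsilon)+3\sqrt n\,B$.

This holds with $\Omega_k=\mathbb R^n$ if $f_k$ and $h_k$ have uniformly bounded and uniformly Lipschitz Jacobians.

**Assumption 2 (Regularity).** There is $\Lambda$ such that, for every $k$, every unit lattice cube $I\subset\Omega_k$ and every $t>0$,
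$$\operatorname{vol}\{x\in I:\ \sigma_{\min}(Df_k(x))\le t\ \text{ or }\ |G_k(x)-1|\le t\}\le\Lambda t .$$

Given Assumption 1, it suffices that, for some $c>0$, we have $\sigma_{\min}(Df_k)\ge c$ everywhere and $\|\nabla G_k\|\ge c$ wherever $|G_k-1|\le c$. To see this, divide $I$ into small cubes. On each one that meets $\{|G_k-1|\le c\}$, some partial derivative of $G_k$ stays away from zero, and Fubini's theorem applies. Assumption 2 also allows $f_k$ to have folds.

We set $\nu=n-1$ when Assumption 2 holds and $\nu=n$ otherwise. Constants $C$ depend only on $n$, $L$ and, where it is used, $\Lambda$. One *evaluation* returns $f_k$, $h_k$ and their Jacobians at one point. Time is counted in exact arithmetic operations, including square roots and rounding.

## 3 Set-membership measurement update and prediction

### 3.1 Particles selected by boundary samples

Let $\gamma$ be the largest power of two with $\sqrt n\,\gamma\le1/8$. Put
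$$c_1=3n/\gamma,\qquad \eta=(c_1+nL^2)\delta^2,\qquad r=1+\eta,$$
where $\delta$ is the largest power of two with $\delta\le1/(10c_1)$ and $3\eta\le\epsilon$. Thus $\delta$ is of order $\sqrt\epsilon$.

For a power of two $s$, a *dyadic cube* of side $s$ is a closed cube of that side with corners in $s\mathbb Z^n$. A *cell* is a dyadic cube of side $\gamma$. For a cell $K$, let $K^*$ be the concentric cube of side $3\gamma$. The boundary samples of $K$ are
$$\Gamma_s(K)=\partial K^*\cap s\mathbb Z^n,\qquad s\le\gamma .$$
There are at most $Cs^{-(n-1)}$ of them.

**Lemma 3.1.** *Let $A\subset K$ be finite and nonempty, and let $s\le\gamma$ be a power of two. For $m\in\Gamma_s(K)$, let $a(m)$ be a point of $A$ nearest to $m$, and let $u(m)$ be the unit vector in the direction $m-a(m)$. If $d=\operatorname{dist}(x,A)\in[1/2,2]$, then some $m\in\Gamma_s(K)$ satisfies*
$$\|x-a(m)\|\le d+c_1s^2,\qquad \|x-a(m)-d\,u(m)\|\le c_1s .$$

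*Proof.* Let $a^*\in A$ be nearest to $x$. Distances between points of $K$ and points of $\partial K^*$ lie in $[\gamma,1/4]$. Hence the segment from $a^*$ to $x$ crosses $\partial K^*$ at a point $m^*=(1-t)a^*+tx$ with $\gamma/2\le t\le1/2$. Choose $m\in\Gamma_s(K)$ within $\beta=\sqrt n\,s/2$ of $m^*$, and write $a=a(m)$.

For every point $b$,
$$(1-t)\|m-b\|^2+t\|m-x\|^2=t(1-t)\|x-b\|^2+\|m-b-t(x-b)\|^2 .$$
The left side is no larger for $b=a$ than for $b=a^*$. Therefore
$$t(1-t)\big(\|x-a\|^2-d^2\big)+\|m-a-t(x-a)\|^2\le\beta^2 .$$
Both terms are nonnegative. The first gives $\|x-a\|\le d+ns^2/\gamma$. The second shows that $x-a$ is within $\beta/t$ of a positive multiple of $u(m)$. It follows that
$$\|x-a-d\,u(m)\|\le2\beta/t+ns^2/\gamma\le c_1s.\qquad\square$$

To *resample* a finite set $A$, assign each of its points to one cell containing it. For every occupied cell $K$ and every $m\in\Gamma_\delta(K)$, record a nearest point $a_K(m)$ among those assigned to $K$. We call this record the *table* and its entries the *particles*.

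Let $S_K$ be the set of particles of $K$. Each $a_K(m)$ is also nearest to $m$ within $S_K$, and $\Gamma_s(K)\subseteq\Gamma_\delta(K)$ for $s\ge\delta$. So Lemma 3.1 applies to $S_K$, with the same table, at every scale $s\in[\delta,\gamma]$.

### 3.2 Measurement update step

Given a table with particle set $S_k$, define
$$\hat X_k=(S_k+rB)\cap\{G_k\le1\}.$$
We extract a finite set $V_k$ in three stages. For a dyadic cube $I$, let $q$ be its center and $\varrho$ half its diagonal.

**(U1) Listing.** For every occupied cell $K$, list the following pairs of a dyadic cube and a particle.

- For each power of two $s\in[\delta,\gamma]$ and each $m\in\Gamma_s(K)$, list all $(I,a_K(m))$ such that $I$ has side $s$ and is within distance $5c_1s$ of $a_K(m)+ru(m)$.
- For one fixed $a_0\in S_K$, list all $(I,a_0)$ such that $I$ has side $\gamma$ and lies in $a_0+rB$.

A listed pair $(I,a)$ is *fine* if $I$ has side $\delta$. It is *full* if $I$ lies in the open ball of radius $r$ about $a$.

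**(U2) Search.** Start from the unit lattice cubes within distance 2 of an occupied cell. Flag a cube $I$ if
$$\sigma_{\min}(Df_k(q))\le L\varrho,\quad\text{or}\quad |G_k(q)-1|\le L\varrho,\quad\text{or}\quad I\cap(nL)^{-1}\mathbb Z^n\ne\emptyset .$$
Split each flagged cube into its $2^n$ dyadic children and repeat, stopping at side $\delta$. For each flagged cube $I$ of side $\delta$ that lies in the cube of some full pair, choose one such pair $(I',a)$ and form $(I,a)$. These new pairs and the fine pairs are called *active*.

**(U3) Linearization.** For each active pair, let $\Pi(I,a)$ be the polytope of all $x\in I$ with
$$\begin{aligned}\|q-a\|^2+2(q-a)^T(x-q)&\le(r+c_1\delta^2)^2,\\ G_k(q)+\nabla G_k(q)^T(x-q)&\le1+L\varrho^2/2 .\end{aligned}\tag{3}$$
Let $V_k$ be the set of all vertices of these polytopes.

**Theorem 3.2.** *Let Assumption 1 hold, and suppose that*
$$S_k+(1+2\eta)B\subseteq X_{k|k-1}(1+\epsilon). \tag{4}$$
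*Then $\hat X_k\subseteq\operatorname{conv}V_k$ and $\hat X_k\cup V_k\subseteq X_k(1+\epsilon)$. The numbers of pairs, examined cubes and vertices are at most $C\kappa_k\delta^{-\nu}$.*

**Proof:** See Appendix.

### 3.3 Prediction step

Round the points of $f_k(V_k)$ to the nearest points of $\delta^2\mathbb Z^n$. Call the resulting set $A_{k+1}$, and resample it to obtain $S_{k+1}$.

**Theorem 3.3.** *Under the hypotheses of Theorem 3.2,*
$$f_k(\hat X_k)+B\subseteq S_{k+1}+rB,\qquad S_{k+1}+(1+2\eta)B\subseteq X_{k+1|k}(1+\epsilon).$$

**Proof:** See Appendix.

The second inclusion is (4) at the next time, with the same constants. Each error is charged to the noise at the time when the error is made, so nothing accumulates.

## 4 Boundary sampling set-membership filtering

### 4.1 Resampling by Monte Carlo search

Comparing every point with every boundary sample would square the cost. For the related problem of constructing $\epsilon$-kernels, Arya, da Fonseca and Mount [19] reduced the overhead to an arbitrarily small power of $1/\epsilon$. The next lemma has only logarithmic overhead.

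We use Barvinok's theorem [20]: *in fixed dimension, the integer points of a rational polytope given by inequalities can be counted in time polynomial in the bit length of the input.* The parity argument below is in the spirit of Doignon's theorem and of integer centerpoints [21, 22].

**Lemma 4.1.** *Let $A$ consist of $M$ points of $K\cap\delta^2\mathbb Z^n$. A randomized algorithm finds an exact nearest point of $A$ for every $m\in\Gamma_\delta(K)$ in expected time $(M+\delta^{-(n-1)})\log^{O(1)}(1/\delta)$.*

*Proof.* Treat each face of $K^*$ separately, and identify its $N$ samples with the integer points of a box in $\mathbb R^{n-1}$. For $a,b\in A$, the condition that a sample is strictly closer to $a$ than to $b$ is a linear inequality with integer coefficients of $O(\log(1/\delta))$ bits.

Insert the points of $A$ in random order, and keep the current nearest point for every sample. When $a$ is inserted, let $W$ be the set of samples at which it is strictly closer than all earlier points. At the $i$th insertion, $\mathbb E|W|\le N/i$ by symmetry. Since $\log M=O(\log(1/\delta))$, it suffices to find $W$ in expected time $(1+|W|)\log^{O(1)}(1/\delta)$.

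Maintain a polytope, initially the whole box, whose set $T$ of integer points contains $W$. Draw $z\in T$ uniformly, and let $b$ be its current nearest point. If $z\notin W$, add the inequality "strictly closer to $a$ than to $b$". This keeps $W$ and removes $z$.

Put $p(z)=|T\cap(2z-T)|$. The retained half-space cannot contain two points with midpoint $z$, so at least $p(z)/2$ points are removed. Any two points of $T$ that are congruent modulo 2 have their midpoint in $T$. There are $2^{n-1}$ congruence classes, so
$$\sum_{z\in T}p(z)\ge|T|^2/2^{n-1}.$$
The points of $W$ contribute at most $|W||T|$ to this sum. The new set $T'$ therefore satisfies
$$\mathbb E\big[\,|T'|\ \big|\ T\,\big]\le(1-2^{-n})|T|+|W|/2 .$$
After $\lceil2^n\ln N\rceil$ rounds, $\mathbb E|T|\le1+2^{n-1}|W|$. We then list $T$ and test each of its points. If $T$ becomes empty earlier, we stop.

The polytope always has $O(\log(1/\delta))$ inequalities. By bisecting the box and applying Barvinok's theorem to the halves, we can draw a uniform point of $T$, or list $T$, in time $\log^{O(1)}(1/\delta)$ per point. $\square$

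### 4.2 The filter and its guarantees

**Algorithm 4.2 (Boundary sampling set-membership filter).**

- **Step 1 (Initialization).** Set $k=0$ and resample $\{0\}$, so that $S_0=\{0\}$.
- **Step 2 (Measurement update).** Read $y_k$ and compute $V_k$ by (U1)–(U3). Output $\hat X_k$ and $V_k$.
- **Step 3 (Prediction).** Round $f_k(V_k)$ to obtain $A_{k+1}$.
- **Step 4 (Resampling).** Compute the table of $S_{k+1}$ by Lemma 4.1, and discard everything else.
- **Step 5.** Increase $k$ by one and return to Step 2.

**Theorem 4.3.** *Under Assumption 1, the following hold for every measurement record and every $k\ge0$.*

1. *With probability one,*
$$X_k(1)\subseteq\hat X_k\subseteq X_k(1+\epsilon),\qquad X_k(1)\subseteq\operatorname{conv}V_k,\qquad V_k\subseteq X_k(1+\epsilon).$$
2. *The table has at most $C\kappa_k\epsilon^{-(n-1)/2}$ entries. Given the addresses of its at most $C\kappa_k$ cells, each entry takes $O(\log(2/\epsilon))$ bits.*
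3. *Step $k$ uses at most $C\kappa_k\epsilon^{-\nu/2}$ evaluations and expected time $\kappa_k\epsilon^{-\nu/2}\log^{O(1)}(2\kappa_k/\epsilon)$. Here $\nu=n-1$ under Assumption 2, and $\nu=n$ otherwise.*

*Proof.* We show by induction that $X_{k|k-1}(1)\subseteq S_k+rB$ and that (4) holds. Both statements are clear for $k=0$. The first gives $X_k(1)\subseteq\hat X_k$, and Theorem 3.3 then gives both statements at time $k+1$. Theorem 3.2 completes part 1.

By (4), the particles lie in $\kappa_k$ unit cubes and hence in at most $C\kappa_k$ cells. They belong to $\delta^2\mathbb Z^n$. This proves part 2.

Theorem 3.2 bounds the number of evaluations. Each polytope has at most $2n+2$ inequalities, so its vertices take constant time to find. A full pair above a given cube is found by looking up the ancestors of that cube in a search tree. Finally, $f_k$ is Lipschitz, so $A_{k+1}$ occupies at most $C\kappa_k$ cells. Summing Lemma 4.1 over these cells proves part 3. $\square$

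The finite covering program of [6] becomes rigorous when it is applied to $V_k$.

**Corollary 4.4.** *Let Assumption 1 hold, and let $F(P)$ be $\operatorname{tr}P$ or $\log\det P$. Every feasible point of*
$$\min_{c,P}\ F(P)\quad\text{subject to}\quad\begin{bmatrix}1&(v-c)^T\\ v-c&P\end{bmatrix}\succeq0\quad(v\in V_k) \tag{5}$$
*defines an ellipsoid $c+P^{1/2}B$ that contains $X_k(1)$. The optimal value lies between the smallest sizes of ellipsoids enclosing $X_k(1)$ and $X_k(1+\epsilon)$.*

*Proof.* The constraints say that the ellipsoid contains $V_k$. Apply part 1 of Theorem 4.3. $\square$

The solution of (5) is not fed back into the recursion, and its cost is not included in Theorem 4.3.

If the true noises leave some slack, the inclusions also bound the distance to the nominal exact set.

**Proposition 4.5.** *Let Assumption 1 hold, and let the true trajectory have level $1-\theta$, where $\theta\ge2\epsilon$. Suppose that, for all $k$, the set $X_k(1+\epsilon)$ has diameter at most $R$, and that $Df_k$ and $Dh_k$ are $H$-Lipschitz on its convex hull. If $HR^2\le\theta$, then the Hausdorff distance between $\hat X_k$ and $X_k(1)$ is at most $2R\epsilon/\theta$ for all $k$.*

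*Proof.* Take a trajectory of level $1+\epsilon$, and form its convex combination with the true trajectory, giving the latter weight $t=2\epsilon/\theta$. Each Taylor error is at most $Ht(1-t)R^2/2\le t\theta/2$. The combination therefore has level at most
$$(1-t)(1+\epsilon)+t(1-\theta)+t\theta/2\le1 .$$
Its endpoint is within $tR$ of the original endpoint. $\square$

## 5 Lower bounds

The lower bounds hold for a much weaker task. Call a possibly randomized filter *$(\epsilon,\lambda)$-accurate* if, for each record and each $k$, its output $O_k$ satisfies
$$X_k(1)\subseteq O_k,\qquad \operatorname{diam}O_k\le\lambda\operatorname{diam}X_k(1+\epsilon)$$
with probability at least $2/3$. The set $\hat X_k$ meets this requirement with $\lambda=1$. The minimum-trace ellipsoid from (5) meets it with $\lambda=2\sqrt n$, since its trace is at most $n(\operatorname{diam}V_k)^2$.

The *memory* of a filter is the number of bits that it retains about past measurements. The clock and the random bits are free. In parts (a) and (b) below, so is full knowledge of the system.

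**Theorem 5.1.** *For each $n\ge2$ there are constants $L,\Lambda,\kappa,c>0$ such that the following hold for every $\lambda\ge1$ and all sufficiently small $\epsilon$.*

*(a) There is a time-invariant system, depending on $\epsilon$, on which every $(\epsilon,\lambda)$-accurate filter needs $c\,\epsilon^{-(n-1)/2}$ bits of memory.*

*(b) If $n\ge3$, there is one time-invariant system, independent of $\epsilon$, with quadratic $f$ and real-analytic $h$, on which every such filter needs $c\,(\epsilon\log^2(1/\epsilon))^{-(n-2)/2}$ bits.*

*In both parts, the records used satisfy Assumptions 1 and 2, and $\kappa_k\le\kappa$.*

*(c) Suppose that a filter accesses the model only by evaluations and is $(\epsilon,\lambda)$-accurate whenever Assumptions 1 and 2 hold. Then on some instance its first step takes $c\,\epsilon^{-(n-1)/2}$ evaluations in expectation. If it is accurate under Assumption 1 alone, the bound is $c\,\epsilon^{-n/2}$.*

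### 5.1 Memory

The idea is to force the process noise to be almost saturated in one direction. Only about $\sqrt\epsilon$ of it then remains for the other directions. This confines trajectories to many small traps, which the measurements can erase one at a time.

*Proof of (a) and (b).* Write $x=(\xi,z)$ with $\xi\in\mathbb R^{n'}$. In case (a), $z\in\mathbb R$ and $n'=n-1$. In case (b), $z\in\mathbb C$ and $n'=n-2$. Take
$$f(\xi,z)=(\xi,z^2/4),\qquad \|x_0\|\le2,\qquad\|w_k\|\le3/4,\qquad\|v_k\|\le1 .$$
The normalization of Section 2 changes only constants. Let $D$ be a large constant depending on $n$. The constants $C$ below do not depend on $D$ or $\lambda$.

**Traps.** In case (a), put $J=1$ and $\Delta=D\sqrt\epsilon$. The traps are the points of $\Delta\mathbb Z^{n'}$.

In case (b), put $J=\lceil\log_2(\pi/\sqrt\epsilon)\rceil$. Let $\Delta=2^{-j}$ be the smallest power of two that is at least $DJ\sqrt\epsilon$, so that $j\le J$. The traps are the vectors with all coordinates in $\{4\sin(2\pi l\Delta):l\in\mathbb Z\}$.

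In both cases $0$ is a trap, and the traps in $[-3,3]^{n'}$ are $\Delta$-separated. Let $p_1,\dots,p_N$ be the traps with norm in $[1/2,1]$. Then $N$ is at least a constant times $\Delta^{-n'}$.

**Sensor.** Let $\Phi(x)$ be the vector of all real monomials of degree at most two, including $1$. In case (a), append the entry
$$\phi(\xi)=\Delta^2\sum_i\sin^2(\pi\xi_i/\Delta).$$
Put $h=\Phi/(\sqrt2\|\Phi\|)$. For a function $\psi=e^T\Phi$, the measurement $y=e/(\sqrt2\|e\|)$ gives
$$\|y-h(x)\|^2=1-\frac{\psi(x)}{\|e\|\,\|\Phi(x)\|}. \tag{6}$$
At level 1, this measurement imposes the *cut* $\psi\ge0$. At level $1+\epsilon$, it imposes $\psi\ge-C\epsilon$ when $e$ and $x$ are bounded. With $\mu=1-\epsilon$, we use the following cuts.

| Name | Cut |
|---|---|
| start | $\lvert z\rvert^2\le1$ |
| hold | $\lvert z\rvert^2\ge\mu^2$ |
| erase $p$, for a trap $p\in[-3,3]^{n'}$ | $\lvert z\rvert^2-\mu^2+\lVert\xi-p\rVert^2\ge\Delta^2$ |
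| wall, in case (a) | $\lvert z\rvert^2-\mu^2\ge\phi(\xi)$ |
| copy $i$, in case (b) | $\lvert z\rvert^2-\mu^2\ge(\operatorname{Im}z-\mu\xi_i/4)^2$ |
| check, in case (b) | $\operatorname{Re}z\ge\mu$ |

A record consists of *start* followed by blocks. Each block begins with *hold* or with one *erase*. In case (a), it continues with one *wall*. In case (b), it continues, for $i=1,\dots,n'$ in turn, with $J$ holds, *copy $i$*, $j-1$ holds and *check*. A block thus has length at most $CJ$.

Let $\alpha_k\in(-\pi,\pi]$ be the angle from $z_k^2$ to $z_{k+1}$. Then
$$\|w_k\|^2=\|\xi_{k+1}-\xi_k\|^2+\big(|z_{k+1}|-\tfrac14|z_k|^2\big)^2+\tfrac12|z_{k+1}||z_k|^2(1-\cos\alpha_k). \tag{7}$$

**Unerased traps survive at level 1.** Let $p$ be a trap with $\|p\|\le1$ that is never erased. Keep $\xi_k=p$ and $|z_k|=\mu$. By (7), every angle $|\alpha_k|\le\sqrt\epsilon$ is admissible, because $(3/4-\epsilon/2)^2+\epsilon/4\le9/16$. The start, hold and erase cuts are satisfied.

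In case (a), take $z_k=\mu$, which also satisfies the walls. In case (b), one admissible angle followed by $J$ doublings can produce any argument of $z$. We can therefore reach *copy $i$* with an argument $\vartheta\in2\pi\Delta\mathbb Z$ for which $4\sin\vartheta$ is the $i$th coordinate of $p$. After $j$ further doublings $z=\mu$, so *check* holds.

**Trajectories of level $1+\epsilon$ are confined.** Consider such a trajectory up to the end of a block. Suppose for the moment that $\|\xi_k\|\le4$ throughout. We have
$$|z_{k+1}|\le\tfrac14|z_k|^2+\tfrac34(1+\epsilon). \tag{8}$$
Together with *start*, this gives $|z_k|\le1+C\epsilon$ for all $k$. Every cut other than *start* and *erase* gives $|z_k|\ge1-C\epsilon$. Each remaining time is followed within two steps by such a cut, so (8) extends this lower bound to all times. Now (7) yields
$$\|\xi_{k+1}-\xi_k\|\le C\sqrt\epsilon,\qquad|\alpha_k|\le C\sqrt\epsilon. \tag{9}$$

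In case (a), $\phi(\xi)\ge4\operatorname{dist}(\xi,\Delta\mathbb Z^{n'})^2$. Hence each wall places $\xi$ within $C\sqrt\epsilon$ of a trap. Also $\alpha_k=0$, so $z_{k+1}$ is positive.

In case (b), *copy $i$* gives $|\xi_i-4\sin\vartheta|\le C\sqrt\epsilon$, where $\vartheta=\arg z$. The check $j$ steps later gives $|z-1|\le C\sqrt\epsilon$. By (9), $2^j\vartheta$ is then within $C2^j\sqrt\epsilon$ of $2\pi\mathbb Z$. So $\xi_i$ is within $C\sqrt\epsilon$ of a trap coordinate.

In both cases, (9) now shows that $\xi$ stays within $\sigma=CJ\sqrt\epsilon$ of one trap during each block and at the preceding time. Choose $D$ so large that $\sigma\le\Delta/4$. The first such trap is close to $\xi_0$, whose norm is at most $2+2\epsilon$. By separation, all blocks have this same trap. For large $D$ it cannot be an erased trap, since *erase* would require $\Delta^2-C\epsilon\le\Delta^2/16+C\epsilon$. Moreover, $|z-1|\le C\sqrt\epsilon$ at the end of each block.

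Estimate (9) applies equally to a trajectory that stops at any cut other than *start* or *erase*. At such a time, $\|\xi-\xi_0\|\le3\sigma$. Two further steps move $\xi$ by at most $\frac32(1+\epsilon)$. The provisional bound $\|\xi_k\|\le4$ therefore follows by induction on $k$. It also holds for the predicted sets, so $\kappa_k$ is bounded.

**The assumptions hold.** On a fixed large ball, $f$ and $\Phi$ have first and second derivatives bounded independently of $\epsilon$, and $\|\Phi\|\ge1$. This gives Assumption 1.

Next, $\sigma_{\min}(Df)=\min(1,|z|/2)$, which is at most $t$ on a set of volume $O(t)$. By (6), $|G_k-1|$ is comparable to $|\psi|$. For each cut, $\nabla\psi$ is bounded away from zero where $|\psi|$ is small. This is clear for *check* and *wall*. Up to sign, every other $\psi$ is a translated quadratic form minus a constant close to 1, and Euler's identity gives the claim. Assumption 2 follows as in Section 2.2.

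**Counting.** Let $\omega\in\{0,1\}^N$ be uniformly distributed. In the first $N$ blocks, erase $p_i$ if $\omega_i=0$, and begin with *hold* otherwise. Then choose an index $i$ and erase all traps in $[-3,3]^{n'}$ except $0$ and $p_i$. This continuation depends only on $i$. The record is consistent, because the trap $0$ survives.

At the final time, $\omega_i=1$ implies $\operatorname{diam}X_k(1)\ge1/2$. On the other hand, $\omega_i=0$ implies $\operatorname{diam}X_k(1+\epsilon)\le C\Delta$. Once $C\lambda\Delta<1/2$, an accurate output reveals $\omega_i$ with probability at least $2/3$.

Thus any chosen bit can be recovered from the memory after the first $N$ blocks. This is the index problem of one-way communication [23]. Conditional on the random bits, Fano's inequality shows that the memory has mutual information at least $1-H_2(1/3)$ with each $\omega_i$, where $H_2$ is the binary entropy. The $\omega_i$ are independent, so the memory has at least $(1-H_2(1/3))N$ bits. Substituting the two values of $\Delta$ proves (a) and (b). $\square$

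**Remark 5.2.** A filter that is accurate with $\epsilon=0$ is accurate for every $\epsilon>0$. By part (b), no finite memory achieves this on all smooth systems. Some relaxation, such as the enlargement of the bounds, is therefore necessary.

### 5.2 Evaluations

*Proof of (c).* Let $f$ be the identity and let $B$ be the initial set. Fix a smooth function $0\le b\le1$ supported in the open unit ball, with $b(0)=1$. Choose $2\sqrt\epsilon$-separated points $p_0,\dots,p_N$ with $\|p_i-p_0\|\ge1/2$ for $i\ge1$. Put $b_i(x)=b((x-p_i)/\sqrt\epsilon)$.

For the first bound, place the points on $\partial B$, with $N$ of order $\epsilon^{-(n-1)/2}$. For $i\ge1$, take
$$y_0=2,\qquad h^{(i)}(x)=\|x\|^2-5\epsilon\big(1-b_0(x)-b_i(x)\big).$$
For the second bound, place the points in $B$, with $N$ of order $\epsilon^{-n/2}$, and take
$$y_0=1,\qquad h^{(i)}(x)=-2\epsilon\big(1-b_0(x)-b_i(x)\big).$$
In both families, let $h^{(0)}$ be the same expression without $b_i$. The second derivatives are uniformly bounded, so Assumption 1 holds. The first family also satisfies Assumption 2, because $\nabla h^{(i)}=2x+O(\sqrt\epsilon)$.

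For $h^{(i)}$ with $i\ge1$, the set $X_0(1)$ contains $p_0$ and $p_i$. For $h^{(0)}$, the set $X_0(1+\epsilon)$ lies in the support of $b_0$. For small $\epsilon$, the event $\operatorname{diam}O_0<1/2$ therefore has probability at least $2/3$ under $h^{(0)}$, and at most $1/3$ under $h^{(i)}$.

With the same random bits, the two runs agree unless the run on $h^{(0)}$ evaluates a point in the support of $b_i$. It must do so with probability at least $1/3$ for every $i$. The supports are disjoint, so it makes at least $N/3$ evaluations in expectation. $\square$

## 6 An example in target tracking

Consider the tracking model studied in [6]. The state $(p,\dot p)\in\mathbb R^4$ consists of position and velocity, and
$$f(p,\dot p)=(p+T\dot p,\ E\dot p),$$
where $T>0$ and $E$ is invertible. The process noise has a fixed positive-definite shape matrix. A sensor at the origin measures range and bearing, with noise shape matrix $\operatorname{diag}(\sigma_r^2,\sigma_\theta^2)$. We take the bearing residual modulo $2\pi$. Suppose that $3\sigma_\theta<\pi$ and that all measured ranges lie in a fixed interval $[4\sigma_r,r_{\max}]$.

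The function $G_k$ is constant outside the region where the normalized residual is at most 3. This region stays away from the sensor and does not wind around it. Polar coordinates are uniformly smooth and nonsingular there, so Assumption 1 holds and $\nabla G_k$ stays away from zero near $\{G_k=1\}$. Since $f$ is linear and invertible, Assumption 2 holds as well.

The measurements bound the feasible positions. Two successive positions and the noise bound then bound the velocity. Hence $\sup_k\kappa_k<\infty$.

By Theorem 4.3, the filter tracks the exact nonconvex set, in the sense of part 1 of that theorem, for all time. It uses $O(\epsilon^{-3/2})$ particles and expected time $\epsilon^{-3/2}\log^{O(1)}(2/\epsilon)$ per step. A grid of mesh $\epsilon$ has order $\epsilon^{-4}$ boxes, or order $\epsilon^{-3}$ on the boundary.

## 7 Conclusion

For systems with Lipschitz Jacobians, nondegenerate ellipsoidal noise bounds and bounded exact sets, we have determined the worst-case cost of nonlinear set-membership filtering in fixed dimension, up to logarithmic factors. Boundary sampling attains this cost, with guaranteed containment and no accumulation of conservatism. Reporting only an ellipsoid does not improve the exponents.

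The result is asymptotic in $\epsilon$. The constants and the power of the logarithm grow quickly with $n$, and we have not implemented the filter. Singular process noise is not covered. For a fixed analytic system, the worst-case memory exponent lies between $(n-2)/2$ and $(n-1)/2$, and its exact value remains open.

## Appendix

We omit the index $k$ from $f_k$ and $G_k$, and put $U=S_k+rB$. Every cube on which the model is evaluated lies within $2+\sqrt n+1/8\le3\sqrt n$ of a particle. By (4), it lies in $\Omega_k$.

**Lemma A.1.** *Every $x\in U$ lies in the cube of a full pair, or in the cube of a fine pair $(I,a)$ with $\|x-a\|\le r+c_1\delta^2$.*

*Proof.* Choose a cell $K$ for which $\tau=r-\operatorname{dist}(x,S_K)\ge0$.

Suppose first that $\tau>1/2$. Cells have diameter at most $1/8$, so a cell containing $x$ lies within $r-1/4$ of $a_0$. This gives a full pair.

Otherwise $\operatorname{dist}(x,S_K)\in[1/2,2]$. Let $s\ge\delta$ be the smallest power of two with $\tau\le4c_1s$. Then $s\le\gamma$. Lemma 3.1 gives a sample $m$ such that $a=a_K(m)$ satisfies
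$$\|x-a\|\le r-\tau+c_1s^2,\qquad\|x-a-ru(m)\|\le c_1s+\tau\le5c_1s .$$
So a dyadic cube $I\ni x$ of side $s$ is listed with $a$. If $s=\delta$, the pair is fine and has the required property. If $s>\delta$, then $\tau>2c_1s\ge c_1s^2+\sqrt n\,s$, and the pair is full. $\square$

Let $Z$ be the set of points $x\in\hat X_k$ for which at least one of the following holds:
$$x\in\partial U,\qquad G(x)=1,\qquad\det Df(x)=0,\qquad x\in(nL)^{-1}\mathbb Z^n .$$
The set $\hat X_k$ is compact, and its boundary lies in $Z$.

**Lemma A.2.** *Every point of $Z$ lies in $\Pi(I,a)$ for some active pair.*

*Proof.* The left side of the first inequality in (3) equals $\|x-a\|^2-\|x-q\|^2$. The left side of the second differs from $G(x)$ by at most $L\varrho^2/2$. Since $G\le1$ on $Z$, it suffices to find an active pair with $x\in I$ and $\|x-a\|\le r+c_1\delta^2$.

By Lemma A.1, we may assume that $x$ lies in the cube $I'$ of a full pair. Then $x\notin\partial U$, so one of the other three conditions defining $Z$ holds. By the Lipschitz bounds, every examined cube containing $x$ is flagged.

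Choose a dyadic cube $I\subseteq I'$ of side $\delta$ that contains $x$. Its unit ancestor meets $U$, so it is among the starting cubes. The search therefore reaches $I$, flags it, and pairs it with a particle whose ball of radius $r$ contains $I$. $\square$

*Proof of Theorem 3.2.* The extreme points of $\operatorname{conv}\hat X_k$ lie on the boundary of $\hat X_k$, and hence in $Z$. Lemma A.2 gives $\hat X_k\subseteq\operatorname{conv}V_k$.

For an active pair, $\varrho^2=n\delta^2/4$. By (3), every $x\in\Pi(I,a)$ satisfies
$$\|x-a\|\le r+c_1\delta^2+\varrho^2/2\le1+2\eta,\qquad G(x)\le1+L\varrho^2\le(1+\epsilon)^2 .$$
Thus (4) gives $V_k\subseteq X_k(1+\epsilon)$. It also gives $\hat X_k\subseteq X_k(1+\epsilon)$.

There are at most $C\kappa_k$ occupied cells and starting cubes. Each cell lists at most $C\sum_s s^{-(n-1)}\le C\delta^{-(n-1)}$ pairs. Each starting cube has at most $C\delta^{-n}$ dyadic subcubes of side at least $\delta$. This proves the count for $\nu=n$.

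Now let Assumption 2 hold. A cube of side $s$ flagged by one of the first two tests lies entirely in the exceptional set of that assumption, with $t=2L\varrho=L\sqrt n\,s$. Each starting cube therefore contains at most $Cs^{-(n-1)}$ such cubes. The third test flags at most $C$ cubes of each side per starting cube. Summing over $s$ proves the count for $\nu=n-1$. Finally, each active pair contributes at most $C$ vertices. $\square$

*Proof of Theorem 3.3.* Let $z\in f(\hat X_k)+B$. We first find $x\in Z$ with $\|z-f(x)\|\le1$. Let $x'$ minimize $\|z-f(\cdot)\|$ over $\hat X_k$.

- If the minimum is positive, then either $x'$ is a boundary point or $Df(x')^T(z-f(x'))=0$. In both cases $x'\in Z$, and we take $x=x'$.
- If the minimum is zero, join $x'$ by a segment to a nearest point of $(nL)^{-1}\mathbb Z^n$. The segment has length at most $1/L$. Either it meets the boundary of $\hat X_k$, or its endpoint lies in $\hat X_k$. So it contains a point $x\in Z$, and $\|z-f(x)\|\le1$.

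By Lemma A.2, $x=\sum_i t_iv_i$ is a convex combination of the vertices of one polytope $\Pi(I,a)$. These vertices lie within $\varrho$ of $q$, so $\sum_it_i\|v_i-x\|^2\le\varrho^2$. The linear Taylor terms cancel in the average, which gives
$$\Big\|\sum_it_i\big(f(v_i)-f(x)\big)\Big\|\le L\varrho^2/2 .$$
Expanding the squares,
$$\sum_it_i\|z-f(v_i)\|^2\le1+L\varrho^2+L^2\varrho^2\le1+2L^2\varrho^2 .$$
Hence some vertex $v$ satisfies $\|z-f(v)\|\le1+nL^2\delta^2/4$. Rounding adds at most $\sqrt n\,\delta^2/2$. So $z$ is within $1+nL^2\delta^2$ of a point of $A_{k+1}$, assigned to some cell $K$.

Let $d$ be the distance from $z$ to the points assigned to $K$. If $d\ge1/2$, Lemma 3.1 gives a particle within $d+c_1\delta^2\le r$ of $z$. If $d<1/2$, every particle of $K$ is within $5/8$ of $z$. This proves the first inclusion.

For the second inclusion, rounding moves each point by at most $\eta$, and resampling only selects a subset. Since $V_k\subseteq X_k(1+\epsilon)$ and $3\eta\le\epsilon$,
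$$S_{k+1}+(1+2\eta)B\subseteq f(V_k)+(1+3\eta)B\subseteq X_{k+1|k}(1+\epsilon).\qquad\square$$
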